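# A sharp tail condition for the g-formula estimator of the average treatment effect with competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies with competing risks, the average treatment effect is often estimated by inserting cause-specific Cox models into the g-formula. The large-sample theory of Rühl and Friedrich assumes bounded covariates. We determine how far this assumption can be relaxed for correctly specified models with finite covariate variance and uniform positivity. The usual estimator, which weights each hazard increment by the survival probability just before it, has a Gaussian limit process if the relative risk for the event of interest has a moment of order 2/3. No smaller order suffices. If this event carries a share of the hazard bounded away from zero and treatment affects its hazard, we obtain a necessary and sufficient condition: the largest relative risk in the sample, divided by the sum of the others, must be $o_p(\sqrt n)$. A single log-normal covariate can make the estimator diverge. A known modification of the estimator needs no further tail condition, and Efron's bootstrap is valid for it.

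## 1. Introduction

With competing risks, the average treatment effect (ATE) is the difference between two standardized cumulative incidence functions. These are usually obtained by averaging predictions from cause-specific Cox models over the sample (Benichou and Gail, 1990; Cheng et al., 1998; Ozenne et al., 2020). Rühl and Friedrich (2024) study the resulting process and three ways of resampling it, assuming bounded covariates. Related results for Cox regression allow unbounded covariates with exponential moments, so that the relative risk has at least a finite mean (Andersen and Gill, 1982; Lopuhaä and Nane, 2013). Hjort and Pollard (1993) weaken the conditions for the regression coefficients by a convexity argument.

Standardization raises a further difficulty, because a prediction is made for the most extreme subject in the sample. If this subject dominates the risk set, its own event lowers its predicted survival only to about $e^{-1}$. The next hazard increment is computed from the remaining subjects and can be enormous on its scale. It is known that such plug-in predictions need not form a probability distribution (Zucker and Gorfine, 2022). We know of no result that says when this destroys the asymptotic theory.

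We answer this question for correctly specified models with finite covariate variance and uniform positivity. Let $R$ be the relative risk for the event of interest. Theorem 1 gives the Gaussian limit of a modified estimator without further tail conditions. Theorem 2 shows that the critical moment of $R$ for the usual estimator has order $2/3$ for weak convergence and order $1/2$ for consistency. Theorem 3 gives an exact criterion when the event of interest has a share of the hazard bounded away from zero and a nonzero treatment coefficient. In that setting, a single Weibull covariate with a positive coefficient is tolerated precisely when its shape exceeds $1/2$.

Section 2 fixes the setting, Section 3 contains the limit theorems and counterexamples, and Section 4 treats resampling. A discussion follows in Section 5. The lemmas are proved in the appendix.

## 2. Setting and Notation

We observe i.i.d. vectors $O_i=(T_i\wedge C_i,D_i,A_i,Z_i)$, $i\le n$, on $[0,\tau]$. Here $D\in\{1,\dots,K\}$ is the cause of failure and $D=0$ indicates censoring. The treatment $A\in\{0,1\}$ and the covariates $Z\in\mathbb R^p$ form the column vector $X=(A,Z)$. Put $N_{ki}(t)=1\{T_i\wedge C_i\le t,D_i=k\}$ and $Y_i(t)=1\{T_i\wedge C_i\ge t\}$. The following assumptions hold throughout.

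**(A1)** Cause $k$ has cumulative hazard $\Lambda_k(t\mid x)=r_k(x)\Lambda_{0k}(t)$, where $r_k(x)=\exp(\beta_k^Tx)$, $\beta_k=(\beta_{kA},\beta_{kZ})$, and $\Lambda_{0k}$ is finite and continuous on $[0,\tau]$ with $\Lambda_{0k}(0)=0$.

**(A2)** Given $X$, censoring is independent of the time and cause of failure. Moreover, $P(C\ge\tau\mid X)\ge c_C>0$ and $P(A=a\mid Z)\ge c_A>0$ for $a=0,1$.

**(A3)** $\mathbb E|Z|^2<\infty$, and the matrices $\Sigma_k=\int_0^\tau(s_k^{(2)}-s_ke_ke_k^T)\,d\Lambda_{0k}$ are positive definite. Here $s_k^{(j)}(u)=\mathbb E[Y(u)r_k(X)X^{\otimes j}]$, $s_k=s_k^{(0)}$ and $e_k=s_k^{(1)}/s_k$.

These quantities are well defined outside a $\Lambda_{0k}$-null set, because for $g\ge0$,
$$\int_0^\tau\mathbb E[Y(u)r_k(X)g(X)]\,d\Lambda_{0k}(u)=\mathbb E[g(X_1)N_{k1}(\tau)]\le\mathbb Eg(X).\tag{1}$$
Write $\Lambda=\sum_k\Lambda_k$, $S=e^{-\Lambda}$ and $F_1(t\mid x)=\int_0^tS\,d\Lambda_1$. The standardized risks are $\psi^a(t)=\mathbb EF_1(t\mid a,Z)$, and $ATE=\psi^1-\psi^0$. The relative risk is $R=\exp(\beta_{1Z}^TZ)$. Some results also use the following condition, which holds with $c_H=1$ if $K=1$.

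**(H)** Almost surely, $\Lambda_1(du\mid X)\ge c_H\Lambda(du\mid X)$ on $[0,\tau]$, for some $c_H>0$.

To treat the bootstrap at the same time, we give subject $i$ a deterministic weight $w_i$. Weights are *admissible* if they are nonnegative integers with $\sum w_i=n$ and $\sum e^{w_i}\le c_wn$, for a fixed $c_w$. Then $\sum w_i^2\le c_wn$ and $\max w_i\le\log(c_wn)$. By the Cauchy–Schwarz inequality, $I=\{i:w_i\ge1\}$ has at least $n/c_w$ elements.

Statements about admissible weights hold uniformly over them. Theorems 1–3 and the corollary concern $w_i\equiv1$. The sign $\lesssim$ hides constants that depend on the model and on $c_w$.

Let $N_k=\sum_iw_iN_{ki}$ and $W_k(b,u)=\sum_iw_iY_i(u)e^{b^TX_i}$, with $W_k(u)=W_k(\beta_k,u)$. Let $\hat\beta_k$ maximize the weighted partial likelihood, and put
$$\hat\Lambda_k(t\mid x)=e^{\hat\beta_k^Tx}\int_0^t\frac{dN_k(u)}{W_k(\hat\beta_k,u)},\qquad\hat S=\exp\Big(-\sum_k\hat\Lambda_k\Big).$$
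We write $\check\Lambda_k(t\mid x)=r_k(x)\check\Lambda_{0k}(t)$ for the same estimator with $\beta_k$ in place of $\hat\beta_k$. Let $\Delta(u\mid x)$ be the jump of $\hat\Lambda_1$. Suppressing $x$, define
$$\hat F_1(t)=\sum_{u\le t}\hat S(u-)\Delta(u),\qquad\tilde F_1(t)=\sum_{u\le t}\hat S(u-)\big(1-e^{-\Delta(u)}\big),\qquad\bar F_1(t)=\sum_{u\le t}\hat S(u)\Delta(u).$$
The *usual estimator* $\hat F_1$ is the one analysed in the proof of Lemma 1 of Rühl and Friedrich (we follow the numbering of their arXiv version of June 2023). The modification $\tilde F_1$ is the matrix-exponential form used in Therneau's R package `survival`. The version $\bar F_1$ evaluates survival after the jump.

Almost surely, different causes have no common jumps, so $\bar F_1\le\tilde F_1\le1$. Both $y-(1-e^{-y})$ and $(1-e^{-y})-ye^{-y}$ lie in $[0,y(1-e^{-y})]$. Hence $\hat F_1-\tilde F_1$ and $\tilde F_1-\bar F_1$ are nondecreasing, and each increases over $(s,s']$ by at most
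$$\sum_{s<u\le s'}\Delta(u)\{\hat S(u-)-\hat S(u)\}\le\hat S(s)\max_{s<u\le s'}\Delta(u).\tag{2}$$
Finally, put $\hat\psi^a(t)=n^{-1}\sum_iw_i\hat F_1(t\mid a,Z_i)$, $\widehat{ATE}=\hat\psi^1-\hat\psi^0$ and $U_n=\sqrt n(\widehat{ATE}-ATE)$. Define $\tilde\psi^a$, $\widetilde{ATE}$ and $\tilde U_n$ from $\tilde F_1$ in the same way.

## 3. Asymptotic distribution of the estimated average treatment effect

### 3.1 The modified estimator

Let $M_{ki}=N_{ki}-\int Y_i\,d\Lambda_k(\cdot\mid X_i)$ and $b_{ki}=\Sigma_k^{-1}\int_0^\tau(X_i-e_k)\,dM_{ki}$. The first lemma adapts the expansions of Andersen and Gill (1982) to our assumptions.

**Lemma 1.** *For admissible weights, $\hat\beta_k-\beta_k=O_p(n^{-1/2})$, and $W_k(\tau)\ge ns_k(\tau)/2$ with probability tending to one. Uniformly in $t\le\tau$ and in $x$ from a bounded set,*
$$\sqrt n(\hat\Lambda_k-\Lambda_k)(t\mid x)=\frac{r_k(x)}{\sqrt n}\sum_iw_i\Big\{\int_0^t\frac{dM_{ki}}{s_k}+b_{ki}^T\int_0^t(x-e_k)\,d\Lambda_{0k}\Big\}+o_p(1).$$
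*The right-hand side is $O_p(1)$ and asymptotically equicontinuous in $t$.*

By (A3), $\max_i|Z_i|=o_p(\sqrt n)$. All fitted relative risks are therefore asymptotically correct:
$$\max_{i,a,k}\big|(\hat\beta_k-\beta_k)^T(a,Z_i)\big|=o_p(1).\tag{3}$$

The next two lemmas control the predictions for extreme covariates. Let $\nu_x$ be the law of $T\wedge\tau$ given $X=x$, and put $\rho(v\mid x)=\sup_{u\le v}\sum_k|\hat\Lambda_k-\Lambda_k|(u\mid x)$.

**Lemma 2.** *For every $x$, both $\sup_t|\tilde F_1-F_1|(t\mid x)$ and $\sup_t|\bar F_1-F_1|(t\mid x)$ are at most*
$$20\int\min\{1,\rho(v\mid x)\}\,\nu_x(dv).$$

**Lemma 3.** *For admissible weights, $a\in\{0,1\}$ and $\eta>0$,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}P\Big(n^{-1/2}\sum_iw_i1\{|Z_i|>L\}\sup_t|\tilde F_1-F_1|(t\mid a,Z_i)>\eta\Big)=0.$$
*The same holds for $\bar F_1$.*

To describe the limit, let $q_k(u,t\mid x)=1\{k=1\}S(u\mid x)-F_1(t\mid x)+F_1(u\mid x)$ and
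$$h_k(u,t)=\sum_{a=0}^1(2a-1)\,\mathbb E\big[q_k(u,t\mid a,Z)r_k(a,Z)\big],$$
$$g_k(t)=\sum_{a=0}^1(2a-1)\,\mathbb E\int_0^tq_k(u,t\mid a,Z)\{(a,Z)-e_k(u)\}\,\Lambda_k(du\mid a,Z).$$
For $u\le t$, the definition and (A2) give
$$|q_k(u,t\mid x)|\le S(u\mid x),\qquad\mathbb E[S(u\mid a,Z)r_k(a,Z)]\le s_k(u)/(c_Ac_C).\tag{4}$$
Thus $h_k/s_k$ is bounded, and $g_k$ is finite by (1). With $d_i(t)=F_1(t\mid1,Z_i)-F_1(t\mid0,Z_i)$, the influence function is
$$IF_i(t)=d_i(t)-ATE(t)+\sum_k\Big\{\int_0^t\frac{h_k(u,t)}{s_k(u)}\,dM_{ki}(u)+g_k(t)^Tb_{ki}\Big\}.$$

**Theorem 1.** *Under (A1)–(A3), $\tilde U_n$ converges weakly in $\mathcal D[0,\tau]$ to a centred Gaussian process $U$ with continuous paths and covariance*
$$\operatorname{Cov}\{d_1(t_1),d_1(t_2)\}+\sum_k\Big\{\int_0^{t_1\wedge t_2}\frac{h_k(u,t_1)h_k(u,t_2)}{s_k(u)}\,d\Lambda_{0k}(u)+g_k(t_1)^T\Sigma_k^{-1}g_k(t_2)\Big\}.$$
*The same holds with $\bar F_1$ in place of $\tilde F_1$.*

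The sum over $k$ is the population version of the covariance in Theorem 1 of Rühl and Friedrich, which is stated for fixed covariates. The first term accounts for sampling the covariates, as in Ozenne et al. (2020).

*Proof.* Define $IF_i^L$ by inserting $1\{|Z|\le L\}$ into the expectations in $h_k$ and $g_k$. We first show that, for admissible weights and $\eta>0$,
$$\lim_{L\to\infty}\limsup_{n\to\infty}P\Big(\sup_t\Big|\tilde U_n(t)-n^{-1/2}\sum_iw_iIF_i^L(t)\Big|>\eta\Big)=0.\tag{5}$$
Consider $x=(a,z)$ with $|z|\le L$, and put $\delta_k=\hat\Lambda_k-\Lambda_k$ and $\delta=\sum_k\delta_k$. Lemma 1 gives $\hat S(u-)-S(u)=-S(u)\delta(u-)+O_p(n^{-1})$. Therefore, uniformly in $t$ and $x$,
$$\hat F_1(t)-F_1(t)=\int_0^tS\,d\delta_1-\int_0^t\delta\,dF_1-\int_0^tS(u)\delta(u-)\,d\delta_1(u)+O_p(n^{-1}).$$
The last integral is $o_p(n^{-1/2})$. To see this, approximate the asymptotically equicontinuous process $\sqrt nS\delta$ by a step function on a fixed fine grid. Then use that $\delta_1$ tends to zero uniformly and has total variation $O_p(1)$.

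Integration by parts turns the first two terms into $\sum_k\int_0^tq_k(u,t)\,d\delta_k(u)$. By (2), the three versions of the estimator differ here by $O_p(\log n/n)$.

Now insert the expansion of Lemma 1. After multiplication by $\sqrt n$, the resulting process is bounded and Lipschitz in $z$ on $\{|z|\le L\}$, with $O_p(1)$ constants uniformly in $t$. By partitioning this ball into small cells, we may replace the weighted empirical distribution of the $Z_i$ by their true distribution. This produces the martingale part of $n^{-1/2}\sum w_iIF_i^L$. Lemma 3 controls the subjects with $|Z_i|>L$, and (5) follows.

For fixed $L$, the functions $IF^L(t)$ form a Donsker class whose limit $U^L$ has continuous paths. Indeed, $d_i$ is a difference of bounded, continuous, monotone processes. The martingale part is the image of $(b_{ki},\int_0^\cdot dM_{ki}/s_k)_k$ under a bounded linear map that preserves continuity.

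By (5), the laws of $U^L$ are Cauchy in the bounded Lipschitz metric on $C[0,\tau]$. They thus converge to the law of some $U$, and $\tilde U_n$ converges to $U$ as well. By (4) and dominated convergence, $IF_i^L(t)\to IF_i(t)$ in $L^2$. Hence $U$ is Gaussian with covariance $\mathbb E[IF_1(t_1)IF_1(t_2)]$. The terms $d_i$, $\int(h_k/s_k)\,dM_{ki}$ and $b_{ki}$, $k\le K$, are mutually uncorrelated, which gives the stated formula. ∎

### 3.2 Moment conditions for the usual estimator

Order the relative risks as $R_{(1)}\ge\dots\ge R_{(n)}$, and define
$$Q_n=\frac{R_{(1)}}{R_{(2)}+\dots+R_{(n)}},\qquad\mu(y)=\mathbb E\min(1,R/y).$$
Since $\min(1,\sum w_iR_i/y)\le\sum w_i\min(1,R_i/y)$, we have
$$P\Big(\sum_iw_iR_i\ge y\Big)\le n\mu(y).\tag{6}$$
All our lower bounds come from the following lemma.

**Lemma 4.** *Assume (H), $\beta_{1A}\ne0$, $\Lambda_{01}(t)>0$ and $w_i\equiv1$. Fix $\epsilon>0$. Let $\mathcal E_n$ be events determined by the covariates on which $Q_n\ge\epsilon\sqrt n$, and let $i$ be the index of $R_{(1)}$. There are $c>0$ and events $\mathcal H_n\subset\mathcal E_n$ with $P(\mathcal H_n)\ge c_Cc_H^2P(\mathcal E_n)-o(1)$ on which:*

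1. *$\widehat{ATE}$ has a jump of absolute size at least $cQ_n/n$ in $[0,t]$;*
2. *$\hat F_1(t\mid0,Z_i)$, $\hat F_1(t\mid1,Z_i)$ and their absolute difference are all at least $cQ_n$.*

**Theorem 2.** *Let $0<q\le2/3$.*

*(a) Under (A1)–(A3), if $y^qP(R>y)\to0$, then $\sup_t|\widehat{ATE}(t)-\widetilde{ATE}(t)|=o_p(n^{1/q-2})$. In particular, $U_n$ converges weakly to $U$ if $\mathbb ER^{2/3}<\infty$, and $\widehat{ATE}$ is uniformly consistent if $\mathbb ER^{1/2}<\infty$.*

*(b) Let $H$ be nonincreasing with $y^qH(y)\to\infty$. For every $K$, there is a model satisfying (A1)–(A3) and (H), with $P(R>y)\le H(y)$ for large $y$, such that*
$$n^{2-1/q}\,|\widehat{ATE}(t)-\widetilde{ATE}(t)|$$
*is unbounded in probability for every $t\in(0,\tau]$. For $q=2/3$, $U_n(t)$ is then not tight. For $q=1/2$, even $\widehat{ATE}(t)$ is not tight.*

Taking $H(y)=y^{-q}\log y$ for large $y$ shows that neither moment order in (a) can be lowered.

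*Proof.* (a) By (3) and Lemma 1, with probability tending to one, $\Delta(u\mid a,Z_i)\lesssim(\max_jw_j)R_i/n$ for all $u$, $a$ and $i$. Thus (2) gives
$$0\le\hat\psi^a(t)-\tilde\psi^a(t)\lesssim(\max_jw_j)\,n^{-2}\sum_iw_iR_i.\tag{7}$$
Since $\mu(y)=y^{-1}\int_0^yP(R>s)\,ds=o(y^{-q})$, inequality (6) yields $\sum w_iR_i=o_p(n^{1/q})$. The remaining claims follow from Theorem 1.

(b) Let $A$ be Bernoulli$(1/2)$ and independent of a scalar $Z$, with no censoring before $\tau$. Take $\Lambda_{0k}(t)=t$ and $\beta_{kZ}=1$ for all $k$, with $\beta_{1A}=\log2$ and $\beta_{kA}=0$ for $k>1$. Let $R=e^Z$ equal $y_j$ with probability $1/n_j$ for $j\ge1$, and equal $1$ otherwise, where
$$y_j=j\,m_jn_j^{1/q},\qquad m_j=1+\sum_{l<j}y_l/n_l.$$
Starting from $n_0=2$, choose integers $n_j\ge2n_{j-1}$ successively so large that
$$2/n_j\le H(y_j),\qquad(\log y_j)^2/n_j\le2^{-j},\qquad m_j\le\sqrt{n_j}.$$
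The first requirement can be met because $2/n_j=2(jm_j)^qy_j^{-q}$. It gives the tail bound, while the second gives $\mathbb EZ^2<\infty$. The matrices $\Sigma_k$ are positive definite because $X$ is not supported on a line. Condition (H) holds with $c_H=1/K$.

For $n=n_j$, let $\mathcal E_n$ be the event that one subject has $R=y_j$, while the others have $R\le y_{j-1}$ and a total relative risk of at most $4nm_j$. Markov's inequality gives $P(\mathcal E_n)\ge(1-2/n)^{n-1}/2$. On this event, $Q_n\ge jn^{1/q-1}/4$.

Now apply Lemma 4. With probability bounded away from zero, the extreme subject contributes at least $cQ_n-1$ in absolute value to $n(\widehat{ATE}-\widetilde{ATE})(t)$. As in (7), the others together contribute $O(m_j)=O(\sqrt n)$. On this event, $n^{2-1/q}|\widehat{ATE}(t)-\widetilde{ATE}(t)|\gtrsim j$ for large $j$. ∎

### 3.3 An exact criterion

The counterexample exploits gaps in the support of $R$. Much heavier tails are harmless if they are regular enough. For real $m>1$, let $a_m$ be the unique solution of $m\mu(a_m)=1$, and consider the condition

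**(T)** $\;mP(R>\epsilon\sqrt m\,a_m)\to0$ as $m\to\infty$, for every $\epsilon>0$.

Since $a_m$ is increasing, it suffices to check (T) along the integers.

**Lemma 5.** *Under (H) and (T), $\hat\psi^a(\tau)-\tilde\psi^a(\tau)=o_p(n^{-1/2})$ for admissible weights and $a=0,1$.*

**Theorem 3.** *Assume (A1)–(A3), (H) and $\beta_{1A}\ne0$. The following are equivalent:*

1. *$U_n$ converges weakly to $U$;*
2. *$U_n$ converges weakly to some process with continuous paths;*
3. *$Q_n/\sqrt n\to0$ in probability;*
4. *condition (T) holds.*

*If they fail, then $\sqrt n\{\hat\psi^a(t)-\tilde\psi^a(t)\}$ does not tend to zero in probability, for either $a$ and any $t$ with $\Lambda_{01}(t)>0$. The implication from 4 to 1 also holds if $\beta_{1A}=0$.*

*Proof.* Lemma 5, the monotonicity of $\hat\psi^a-\tilde\psi^a$ and Theorem 1 show that 4 implies 1. Clearly 1 implies 2.

If 3 fails, then $P(Q_n\ge\epsilon\sqrt n)$ is bounded away from zero along a subsequence, for some $\epsilon>0$. By Lemma 4, $U_n$ then has a jump of size at least $c\epsilon$ with probability bounded away from zero. This excludes 2. The second part of Lemma 4 gives the assertion about $\hat\psi^a(t)$.

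It remains to derive 4 from 3. Since $P(R>a_n)\le1/n$, the variables $R_2,\dots,R_n$ are all at most $a_n$ with probability at least $e^{-1}$. Given this event, their sum has mean at most $a_n$, so it is at most $2a_n$ with probability at least $1/2$. Summing over the possible indices of the maximum gives, for $\epsilon\sqrt n>2$,
$$P(Q_n\ge\epsilon\sqrt n/2)\ge\frac n{2e}P(R>\epsilon\sqrt n\,a_n).\qquad∎$$

**Corollary.** *Under the assumptions of Theorem 3, let $Z$ be scalar and $\beta=\beta_{1Z}>0$.*

*(a) If $P(Z>z)=\exp(-z^\alpha)$ for $z\ge0$, then $U_n$ converges weakly to $U$ if and only if $\alpha>1/2$.*

*(b) Let $Z$ be log-normal, or Weibull with $\alpha<1/2$. Fix $\kappa>0$ and $t$ with $\Lambda_{01}(t)>0$. With probability at least $c_Cc_H^2-o(1)$, the quantities $\sup_u|\widehat{ATE}(u)|$, $\hat\psi^0(t)$ and $\hat\psi^1(t)$ all exceed $n^\kappa$. This probability tends to one if $K=1$ and there is no censoring before $\tau$.*

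*Proof.* (a) For $\alpha>1$, we have $\mathbb ER<\infty$ and Theorem 2 applies. Otherwise put $z_m=(\log m)^{1/\alpha}$. Since $\mu(y)\ge P(R>y)$, we have $a_m\ge e^{\beta z_m}$. For $1/2<\alpha\le1$, some $c>0$ and large $m$, it follows that
$$mP(R>\epsilon\sqrt m\,a_m)\le\exp\big[z_m^\alpha-\{z_m+\beta^{-1}\log(\epsilon\sqrt m)\}^\alpha\big]\le\exp\{-c(\log m)^{2-1/\alpha}\}\to0.$$
For $\alpha\le1/2$, the tail of $R$ is slowly varying, and Karamata's theorem gives $\mu(y)\sim P(R>y)$. Hence $a_m\le e^{\beta z_{2m}}$ eventually. Concavity of $z^\alpha$ yields
$$mP(R>\sqrt m\,a_m)\ge\tfrac12\exp\Big\{-\frac\alpha{2\beta}(\log2m)^{2-1/\alpha}\Big\},$$
which is bounded away from zero.

(b) In both cases $Z=\phi(E)$, where $E$ is standard exponential, $\phi$ is increasing and $\phi'(s)/s\to\infty$. For the log-normal law, this follows because the normal quantile at level $1-e^{-s}$ is asymptotic to $\sqrt{2s}$ and has derivative asymptotic to $1/\sqrt{2s}$.

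The two largest $E_i$ are $\log n+O_p(1)$, and their difference is standard exponential. Thus $(Z_{(1)}-Z_{(2)})/\log n\to\infty$ in probability. Since $Q_n\ge n^{-1}\exp\{\beta(Z_{(1)}-Z_{(2)})\}$, Lemma 4 completes the proof. ∎

## 4. Resampling-based approximations

Let a star denote a quantity computed from Efron's bootstrap sample, with Breslow's treatment of ties. We call the bootstrap *valid* if the conditional law of the bootstrap process converges to that of $U$, in probability and in the bounded Lipschitz metric.

**Theorem 4.** *Under (A1)–(A3), the bootstrap is valid for $\sqrt n(\widetilde{ATE}^*-\widetilde{ATE})$. It is also valid for $\sqrt n(\widehat{ATE}^*-\widehat{ATE})$ if, in addition, either (H) and (T) hold or $\mathbb ER^q<\infty$ for some $q>2/3$.*

*Proof.* We apply the same expansion with and without weights, a device used, for example, by Ma and Kosorok (2005). The bootstrap weights are multinomial and independent of the data. Since $\mathbb Ee^{w_i}\le e^{e-1}<6$, they are admissible with probability at least $1-6/c_w$.

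Condition on the weights, apply (5), and subtract (5) for unit weights. As $c_w$ is arbitrary, $\sqrt n(\widetilde{ATE}^*-\widetilde{ATE})$ is approximated by $n^{-1/2}\sum(w_i-1)IF_i^L$ in the sense of (5), under the joint law of data and weights. For a Donsker class with finite envelope, the bootstrap empirical process converges conditionally, in probability, to the same limit as the empirical process (Giné and Zinn, 1990). That limit is $U^L$ here. Letting $L\to\infty$ proves the first assertion.

For the second, it suffices that $\hat\psi^a(\tau)-\tilde\psi^a(\tau)=o_p(n^{-1/2})$ for admissible weights. Under (H) and (T), this is Lemma 5. Under the moment condition, we may assume $q<1$, and (6) and (7) give the bound $o_p(n^{1/q-2}\log n)$. ∎

The negative results concern the estimator itself. In the setting of Theorem 3, if (T) fails, no resampling process with a continuous limit can reproduce the law of $U_n$ asymptotically. Changing the multipliers in the wild bootstrap or in the influence function approach therefore cannot repair the problem.

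## 5. Discussion

The versions $\hat F_1$, $\tilde F_1$ and $\bar F_1$ are asymptotically equivalent for bounded covariates, but they behave very differently beyond that setting. A log-normal covariate has moments of all orders and satisfies the moment condition of Theorem 1, yet it can make the usual estimate exceed every power of $n$. Replacing $\Delta$ by $1-e^{-\Delta}$ removes this failure without changing the limit in regular cases. By (3), the fitted version of $Q_n$ has ratio to $Q_n$ tending to one, so it can serve as a diagnostic.

We have not extended the validity of the two linearized multiplier schemes to unbounded covariates, and we have not treated product-limit predictions. Necessity in Theorem 3 is proved only under (H) and $\beta_{1A}\ne0$. We do not claim that finite variance is necessary in Theorem 1.

## Appendix

With $0/0=0$, define the risk-set probabilities $\pi_{kj}(u)=w_jY_j(u)r_k(X_j)/W_k(u)$. Put $\bar w_k=\sum_j\pi_{kj}w_j$ and $V_k=\sum_j\pi_{kj}|X_j|^2$. For large $n$,
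$$\mathbb E\{\bar w_k(u)\mid O_i\}\lesssim1+w_i,\qquad\mathbb E\int_0^\tau V_k\,dN_k\le n\mathbb E|X|^2.\tag{8}$$
The second bound follows from (1). For the first, set $J=I\setminus\{i\}$ and $\xi_j=Y_j(u)r_k(X_j)$. Then $\bar w_k\le w_i+\sum_Jw_j^2\xi_j/\sum_J\xi_j$. By exchangeability, the fraction has mean at most $c_wn/|J|$, and it is independent of $O_i$.

**Proof of Lemma 1.** We omit the index $k$. Let $\bar X(u)$ and $\mathcal C(u)$ be the mean and covariance matrix of the $X_j$ under $\pi_j(u)$. For small $\epsilon>0$, choose $u_\epsilon$ with $\Lambda_0(u_\epsilon)=\epsilon$. By (1),
$$\omega(\epsilon)=\int_0^{u_\epsilon}\mathbb E[Yr(X)(1+|X|^2)]\,d\Lambda_0\to0\qquad(\epsilon\to0).$$
Since $re^{-\epsilon r}\le1/\epsilon$, the variable $Y(u_\epsilon)r(X)(1+|X|^2)$ is integrable. The weighted law of large numbers and the monotonicity of $Y$ show that $W/n$, $\bar X$ and $\mathcal C$ converge in probability, uniformly on $[u_\epsilon,\tau]$, to $s$, $e$ and $s^{(2)}/s-ee^T$. This includes the assertion about $W(\tau)$.

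The score is $\sum_iw_i\int(X_i-\bar X)\,dM_i$. Replacing $\bar X$ by $e$ leaves, after division by $\sqrt n$, a local martingale whose predictable variation has trace
$$n^{-1}\int|\bar X-e|^2\bar wW\,d\Lambda_0.$$
The part over $[u_\epsilon,\tau]$ is $o_p(1)$. The remaining part has mean $\lesssim\omega(\epsilon)$, by (8) and the inequalities $|\bar X|^2\le V$ and $|e|^2s\le\operatorname{tr}s^{(2)}$. Lenglart's inequality shows that the remainder is $o_p(1)$. The same splitting gives $n^{-1}\int\mathcal C\,dN\to\Sigma$ in probability.

For $|b-\beta|\le M/\sqrt n$, all risk-set probabilities change by a uniform factor $1+o_p(1)$. So do the variances of all linear combinations of the covariates, since a variance is a minimum of mean squared deviations. The concave log partial likelihood thus has its usual local quadratic expansion. The Basic Corollary of Hjort and Pollard (1993), by which this expansion transfers to the maximizer, gives
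$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_iw_ib_i+o_p(1).$$

On $\{W(\tau)\ge ns(\tau)/2\}$, the difference between $\sqrt n(\check\Lambda_0-\Lambda_0)$ and $n^{-1/2}\sum w_i\int dM_i/s$ agrees with a martingale of predictable variation
$$n^{-1}\int1\{W\ge ns(\tau)/2\}\,(n/W-1/s)^2\,\bar wW\,d\Lambda_0.$$
The squared factor is bounded where the indicator is one, and $\mathbb E(\bar wW)\lesssim ns$. Splitting at $u_\epsilon$ again shows that the difference is uniformly $o_p(1)$. Next, (3), (8) and a Taylor expansion give
$$\int_0^t\frac{dN}{W(\hat\beta,\cdot)}=\check\Lambda_0(t)-(\hat\beta-\beta)^T\int_0^t\bar X\,\frac{dN}W+O_p(n^{-1}).$$
The last integral converges uniformly to $\int_0^te\,d\Lambda_0$, by the same splitting. Multiplication by $e^{\hat\beta^Tx}$ proves the expansion.

Finally, $n^{-1/2}\sum w_i\int dM_i/s$ has jumps of size $O(\log n/\sqrt n)$. Its predictable variation converges to a continuous function along every subsequence on which $n^{-1}\sum w_i^2$ converges. Rebolledo's martingale central limit theorem gives boundedness and asymptotic equicontinuity. ∎

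**Proof of Lemma 2.** Suppress $x$. Put $\mathcal I=\int\min(1,\rho)\,d\nu$ and $\sigma=\inf\{v\le\tau:\rho(v)\ge1\}$, with $\inf\emptyset=\infty$. Before $\sigma$, we have $\hat S\le eS$ and $|\hat S-S|\le eS\rho$. For $t<\sigma$, integration by parts gives
$$\mathcal J:=\hat S(t)\rho(t)-\int_0^t\rho\,d\hat S=\int_0^t\hat S(u-)\,d\rho(u)\le e\int_0^tS\,d\rho\le e\mathcal I.$$
With $\delta_1=\hat\Lambda_1-\Lambda_1$,
$$\hat F_1(t)-F_1(t)=\int_0^t\{\hat S(u-)-S(u)\}\,d\Lambda_1(u)+\hat S(t)\delta_1(t)-\int_0^t\delta_1\,d\hat S.$$
Its absolute value is at most $e\mathcal I+\mathcal J$. Since $\Delta\le2\rho$, inequality (2) bounds each of $\hat F_1-\tilde F_1$ and $\tilde F_1-\bar F_1$ by $2\mathcal J$. Both errors in the lemma are therefore at most $6e\mathcal I$ before $\sigma$.

If $\sigma\le\tau$, then $S(\sigma)=\nu[\sigma,\tau]\le\mathcal I$. From $\sigma-$ onwards, each of $F_1$, $\tilde F_1$ and $\bar F_1$ increases by at most $eS(\sigma)$. The total error is at most $7e\mathcal I\le20\mathcal I$. ∎

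**Proof of Lemma 3.** Let $\Omega_M$ be the event that, for all $k$,
$$\sqrt n|\hat\beta_k-\beta_k|\le M,\qquad\int_0^\tau V_k\,dN_k\le Mn,\qquad2M\max_j(1+|Z_j|)\le\sqrt n.$$
By Lemma 1 and (8), $\liminf_nP(\Omega_M)\to1$ as $M\to\infty$. Constants may now depend on $M$.

Fix $i\in I$, condition on $Z_i=z$, and put $x=(a,z)$. The ratio of a jump of $\hat\Lambda_k(\cdot\mid x)$ to the corresponding jump of $\check\Lambda_k(\cdot\mid x)$ is
$$\Big[\sum_j\pi_{kj}\exp\{(\hat\beta_k-\beta_k)^T(X_j-x)\}\Big]^{-1}.$$
On $\Omega_M$, it differs from one by $\lesssim n^{-1/2}(|x|+V_k^{1/2})$. Write $[\check\Lambda_k]$ for the sum of squared jumps. The Cauchy–Schwarz inequality gives
$$\sup_{u\le v}|\hat\Lambda_k-\check\Lambda_k|(u\mid x)\lesssim n^{-1/2}|x|\,\check\Lambda_k(v\mid x)+[\check\Lambda_k](v\mid x)^{1/2}.\tag{9}$$

We next compare subject $i$ with subjects of similar relative risk. For integers $l$, let $B_{kl}=\{z':l\le\beta_{kZ}^Tz'<l+1\}$, and put
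$$p_{kl}=P(Z\in B_{kl}),\qquad G_{kl}(v)=\mathbb E\{S(v\mid a,Z)\mid Z\in B_{kl}\}.$$
Choose $l=l_k(z)$ with $z\in B_{kl}$, fix $v$, and set $m=np_{kl}G_{kl}(v)$. The number of $j\in I\setminus\{i\}$ with $A_j=a$, $Z_j\in B_{kl}$ and $Y_j(v)=1$ is binomial with mean $\gtrsim m$. Each of them has relative risk at least $r_k(x)/e$. By Chebyshev's inequality, there is a constant $c>0$ such that
$$W_k(u)\ge c\,m\,r_k(x)\quad\text{for all }u\le v,$$
except with probability $\lesssim\min(1,1/m)\le m^{-1/2}$.

Where this lower bound holds, $(\check\Lambda_k-\Lambda_k)(\cdot\mid x)$ agrees on $[0,v]$ with the martingale
$$r_k(x)\sum_jw_j\int_0^\cdot\frac{1\{W_k\ge c\,m\,r_k(x)\}}{W_k}\,dM_{kj}.$$
By (8), its expected quadratic variation at $v$ is $\lesssim w_i\Lambda_k(v\mid x)/m$. Also, $\mathbb E\{\check\Lambda_k(v\mid x)\mid Z_i=z\}\le\Lambda_k(v\mid x)$. Doob's inequality and (9) now give
$$\mathbb E\big[1_{\Omega_M}\min\{1,\rho(v\mid x)\}\mid Z_i=z\big]\lesssim\frac{w_i}{\sqrt n}\Big[|x|\Lambda(v\mid x)+\sum_k\Big\{\frac{1+\Lambda(v\mid x)}{p_{kl_k(z)}G_{kl_k(z)}(v)}\Big\}^{1/2}\Big].$$
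Let $\chi(z)$ be the integral of the last square bracket with respect to $\nu_{(a,z)}(dv)$. We claim that $\mathbb E\chi(Z)<\infty$.

Given $Z$, draw $v$ from $\nu_{(a,Z)}$. Then $\Lambda(v\mid a,Z)$ is stochastically smaller than a standard exponential variable. Given $Z\in B_{kl}$, the variable $G_{kl}(v)$ is stochastically larger than a uniform variable. Hölder's inequality with exponents $3$ and $3/2$ therefore yields
$$\mathbb E\chi(Z)\lesssim1+\mathbb E|Z|+\sum_{k,l}\sqrt{p_{kl}}.$$
The last sum is finite by Cauchy–Schwarz, because $\sum_l(1+l^2)p_{kl}<\infty$ under (A3).

By Lemma 2, the sum in Lemma 3, restricted to $\Omega_M$, has expectation $\lesssim\mathbb E[\chi(Z)1\{|Z|>L\}]$. Let first $L$ and then $M$ tend to infinity. ∎

**Proof of Lemma 4.** Condition on $X_1,\dots,X_n$ and work on $\mathcal E_n$. Let $T'$ be the first observed event time among the subjects other than $i$.

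By (H), the probability that $C_i\ge\tau$ and that $i$ fails from cause 1 by $\tau$ is at least $c_Cc_HP(T_i\le\tau)$. Independently, the probability that $T'\le t$ and that this event has cause 1 is at least $c_HP(T'\le t)$. Moreover,
$$P(T'\le T_i\wedge\tau)\le\sum_{j\ne i}\int_0^\tau S(u\mid X_i)\,\Lambda(du\mid X_j)\lesssim1/Q_n.$$
Unconditionally, $P(T'>t)\to0$, since at least two events occur by $t$ with probability tending to one. Consequently, $P(\mathcal E_n,T_i>\tau)\to0$ as well.

Thus, on a subset of $\mathcal E_n$ of the required probability, the first two observed events have cause 1 and occur at times $t_1<t_2\le t$, and the first belongs to $i$. Remove a set of vanishing probability so that (3), $W_1(\tau)\gtrsim n$ and $\log R_i=o(\sqrt n)$ hold with deterministic error bounds. This defines $\mathcal H_n$.

Put $\theta=e^{\beta_{1A}}$, $f(y)=ye^{-y}$ and $\Gamma=\Delta(t_2\mid X_i)$. Subject $i$ dominates the risk set at $t_1$ and is absent at $t_2$. Hence $\Delta(t_1\mid a,Z_i)=\theta^{a-A_i}+o(1)$ and $\Gamma\gtrsim Q_n$. The jump of $\hat F_1(\cdot\mid a,Z_i)$ at $t_2$ is therefore
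$$\Gamma\{f(\theta^{a-A_i})+o(1)\}.$$
The function $f$ has its unique maximum at $1$, and $\theta\ne1$. The jumps for $a=0$ and $a=1$, and their absolute difference, are thus of order $\Gamma$. The jumps of all other subjects at $t_2$ sum to $O(\Gamma/Q_n)$. This proves part 1.

For subject $i$, the jump at $t_1$ is bounded. By (2), its jumps after $t_2$ sum to $\lesssim e^{-c'\Gamma}(1+R_i/n)$ for some $c'>0$. This is $o(1)$ because $\Gamma\gtrsim\epsilon\sqrt n$ and $\log R_i=o(\sqrt n)$. Part 2 follows. ∎

**Proof of Lemma 5.** For $\eta>\epsilon>0$ and $\epsilon\sqrt m\ge1$, splitting the expectation at $\epsilon\sqrt m\,a_m$ gives
$$m\mu(\eta\sqrt m\,a_m)\le mP(R>\epsilon\sqrt m\,a_m)+\epsilon/\eta.$$
Hence (T) implies, for all fixed $\eta>0$ and $\lambda>1$,
$$m\mu(\eta\sqrt m\,a_m)\to0,\qquad\gamma(m):=\frac{a_{\lambda^3m}}{\sqrt m\,a_m}\to0.\tag{10}$$

Work on the event that $W_1(\tau)\gtrsim n$ and all fitted relative risks are within a factor of two of the true ones. Let $w(s')$ be the largest jump of $N_1$ up to $s'$. By (2) and $Re^{-R/y}\le\min(R,y)$, the increase of $n(\hat\psi^a-\tilde\psi^a)$ over $(s,s']$ is
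$$\lesssim\frac{w(s')}{W_1(s')}\sum_iw_i\min\{R_i,1/\check\Lambda_{01}(s)\}.\tag{11}$$

We apply this bound on a sequence of time blocks. Choose $m_0\ge2$ with $1/a_{m_0}\le\Lambda_{01}(\tau)$, and let $l_n$ be the largest integer with $n\lambda^{-l_n-2}\ge m_0$. For $0\le l\le l_n+2$, put $y_l=a_{n/\lambda^l}$, so that $n\mu(y_l)=\lambda^l$. Choose $u_l$ with $\Lambda_{01}(u_l)=1/y_l$.

By (A2) and (H), $nP\{N_{11}(u_l)=1\}$ lies between two positive multiples of $\lambda^l$, with constants independent of $\lambda$. Fix $\lambda$ so large that a cause-1 event falls in $(u_{l-1},u_l]$ with probability $\gtrsim\lambda^l/n$. Constants may depend on $\lambda$ from now on.

Put $\kappa_l=\lambda^{l/8}$. For $1\le l\le l_n+1$, each of the following fails with probability $\lesssim1/\kappa_l$.

1. The number of subjects in $I$ with a cause-1 event in $(u_{l-1},u_l]$ is $\gtrsim\lambda^l$. This is Chebyshev's inequality.
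2. Both $W_1(u_{l-1})$ and $\sum_iw_i\min(R_i,y_{l-1})$ are at most $\kappa_l\lambda^ly_{l-1}$. Their means are $\lesssim ny_{l-1}\mu(y_{l-1})$, so Markov's inequality applies.
3. $W_1(u_l)\gtrsim\lambda^ly_{l+1}$. To see this, consider $Y_j(u_l)1\{R_j\le y_l\}\min(1,R_j/y_{l+1})$ for $j\in I$. These variables lie in $[0,1]$. By (A2) and (H), their mean is $\gtrsim\mu(y_{l+1})-\mu(y_l)\gtrsim\lambda^l/n$. Chebyshev's inequality applies to their sum.
4. $w(u_l)\le\kappa_l$. At most $c_wne^{-\kappa_l}$ weights exceed $\kappa_l$, so the failure probability is $\lesssim\lambda^le^{-\kappa_l}$.

For a sufficiently large fixed $l_0$, all four statements hold for $l_0\le l\le l_n+1$ with probability arbitrarily close to one. Statements 1 and 2 give $\check\Lambda_{01}(u_l)\gtrsim1/(\kappa_ly_{l-1})$. For $s=u_l$, the sum in (11) is therefore $\lesssim\kappa_l^2\lambda^ly_{l-1}$.

The blocks $(u_l,u_{l+1}]$ with $l_0\le l\le l_n$ thus contribute
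$$\lesssim\sum_l\kappa_l^3\frac{y_{l-1}}{y_{l+2}}\lesssim\sqrt n\sum_l\lambda^{-l/8}\gamma(n\lambda^{-l-2})=o(\sqrt n).$$
The last step is dominated convergence, since $\gamma$ is bounded on $[m_0,\infty)$.

The final block $(u_{l_n+1},\tau]$ contributes $O(n^{1/4}\log n)$, because $y_{l_n}$ is bounded, $\lambda^{l_n+1}\le n$ and $W_1(\tau)\gtrsim n$. The initial block $(0,u_{l_0}]$ contributes at most a constant, depending on $l_0$, times $\sum_iw_iR_i/y_{l_0+1}$. This is $o_p(\sqrt n)$ by (6) and (10) with $m=n\lambda^{-l_0-1}$. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Annals of Statistics* 10, 1100–1120.

Benichou, J. and Gail, M. H. (1990). Estimates of absolute cause-specific risk in cohort studies. *Biometrics* 46, 813–826.

Cheng, S. C., Fine, J. P. and Wei, L. J. (1998). Prediction of cumulative incidence function under the proportional hazards model. *Biometrics* 54, 219–228.

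Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Annals of Probability* 18, 851–869.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Lopuhaä, H. P. and Nane, G. F. (2013). An asymptotic linear representation for the Breslow estimator. arXiv:1505.02570.

Ma, S. and Kosorok, M. R. (2005). Robust semiparametric M-estimation and the weighted bootstrap. *Journal of Multivariate Analysis* 96, 190–217.

Ozenne, B. M. H., Scheike, T. H., Stærk, L. and Gerds, T. A. (2020). On the estimation of average treatment effects with right-censored time to event outcome and competing risks. *Biometrical Journal* 62, 751–763.

Rühl, J. and Friedrich, S. (2024). Asymptotic properties of resampling-based processes for the average treatment effect in observational studies with competing risks. *Scandinavian Journal of Statistics* 51, 1506–1532.

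Therneau, T. M. *survival: A package for survival analysis in R.*

Zucker, D. M. and Gorfine, M. (2022). Revisiting the cumulative incidence function with competing risks data. Preprint.
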